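# Tight Regret Exponents for Random Scalarizations with Rough Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random scalarization reduces multi-objective Bayesian optimization to a sequence of scalar problems, and its known regret bounds grow with the horizon $T$ like the classical single-objective bounds. We determine the true rate for $K$ objectives on an interval, with the exponential kernel and the Tchebyshev scalarization. The information gain analysis of Paria, Kandasamy and Póczos gives $T^{3/4}$ in this model. We show that the optimal expected cumulative regret is $T^{5/9}$, up to logarithmic factors, for every $K\ge2$. The lower bound holds for all algorithms, and their algorithm matches it. If the user may adapt the weights to the observations, the optimal exponent is strictly larger: it is $5/8$ for two objectives and tends to $3/4$ as $K\to\infty$.

## 1 Introduction

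Bayesian optimization (BO) uses a Gaussian process (GP) model to decide where to evaluate an expensive function. When several objectives compete, the best point depends on the user's preferences. Paria et al. (2019) describe these preferences by a prior over scalarizations. Their algorithm, MOBO-RS, draws a scalarization in each round and applies it to an upper confidence bound (UCB) or to a Thompson sample (TS). They bound its expected cumulative regret by $\tilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the maximum information gain.

For one objective, this bound is now known to be loose. Queries concentrate near the maximizer, and the regret is about $\sqrt T$ for both smooth and Brownian sample paths. With random scalarizations the target moves along the Pareto front, so it is not clear whether the same improvement is possible.

We settle this question for the exponential (Matérn-1/2) kernel on $[0,1]$, where $\sqrt{T\gamma_T}$ is about $T^{3/4}$. Our contributions are the following.

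1. We prove that every algorithm has regret $\tilde\Omega(T^{5/9})$ under the flat and bounding-box priors of Paria et al. A second objective therefore makes the problem polynomially harder.
2. We prove that MOBO-RS with UCB has regret $\tilde O(T^{5/9})$ for every prior and every $K$. The same holds for TS when the weights are bounded away from zero. Objectives after the second do not change the exponent.
3. We find the optimal exponent when the prior is revised interactively, a use that Paria et al. propose. It exceeds $5/9$ and tends to $3/4$. In that setting, the information gain exponent is the best one that is valid for all $K$.

### Related Work

Golovin and Zhang (2020) and Chowdhury and Gopalan (2021) extend the information gain bound to hypervolume scalarizations and to multi-task kernels. Zhang (2024) proves a packing lower bound on how well $T$ points can approximate a worst-case front, which does not involve the cost of learning. Guan and Xu (2026) show that a different criterion, Pareto regret, is no harder than single-objective regret for finitely many arms.

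For one smooth objective drawn from a GP, rates near $\sqrt T$ are due to Scarlett (2018), Iwazaki (2025), Takeno and Iwazaki (2026) and Zheng (2026). Closest to our model, Wang et al. (2022) prove the rate $\tilde\Theta(\sqrt T)$ for one Brownian objective. To our knowledge, no lower bound polynomially above $\sqrt T$ was known for random scalarizations under a fixed GP prior. Nor was an upper bound polynomially below $T^{3/4}$ known in our model.

We borrow several techniques. Counting near-optimal cells scale by scale is the zooming argument (Slivkins, 2014), used for Brownian paths by Grill et al. (2018) and for Pareto sets by Turgay et al. (2018). Embedding many two-armed problems is a standard route to contextual lower bounds (Rigollet and Zeevi, 2010). Pareto optimal points of planar Brownian motion are cone points, whose dimension was found by Evans (1985). The exponent for avoiding an orthant is studied by Humbert and Raschel (2024), who prove that it tends to zero, and by Ben-Naim and Krapivsky (2013), who compare it with that of a circular cone.

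The main new ingredient is a fractional moment bound on how often a random weight asks for a given point (Lemma 3). The dimension of the front alone gives the wrong exponent for a fixed prior.

## 2 Background

Inequalities between vectors hold in every coordinate, and $\|\cdot\|$ is the maximum norm. Adding a scalar to a vector adds it to every coordinate. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\ln T$, which may depend on $K$.

**Gaussian Processes.** Fix $K\ge2$. The objectives $f_1,\dots,f_K:[0,1]\to\mathbb R$ are independent centered GPs with kernel $\kappa(x,x')=e^{-|x-x'|/2}$. A query at $x_t$ returns $f(x_t)$ plus independent $N(0,\sigma^2I)$ noise, where $\sigma>0$. Let $\mathcal H_t$ be the history before round $t$, and let $\mu_t$ be the posterior mean of $f$. All objectives have the same posterior covariance $\kappa_t$ and standard deviation $\sigma_t(x)$.

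**Random Scalarizations.** Let $\Lambda=\{\lambda>0:\sum_k\lambda_k=1\}$, and fix a reference point $z\in\mathbb R^K$. The Tchebyshev scalarization and its optimal value are
$$s_\lambda(y)=\min_k\lambda_k(y_k-z_k),\qquad V(\lambda)=\max_xs_\lambda(f(x)).$$
The function $s_\lambda$ is monotone. With $\lambda_{\min}=\min_k\lambda_k$, it satisfies
$$\lambda_{\min}u\le s_\lambda(y+u)-s_\lambda(y)\le u\qquad(u\ge0).\tag{1}$$

In round $t$, an algorithm sees $\lambda_t$ and then chooses $x_t$. Its cumulative regret is
$$\mathcal R_C(T)=\sum_{t=1}^Tr_t,\qquad r_t=V(\lambda_t)-s_{\lambda_t}(f(x_t)).$$
The UCB version of MOBO-RS maximizes $s_{\lambda_t}(\mu_t(x)+\sqrt{\beta_t}\sigma_t(x))$, where $\beta_t=c_0\ln t$ and $c_0$ is a sufficiently large constant. The TS version maximizes $s_{\lambda_t}(f'(x))$ for a posterior sample $f'$. Ties go to the leftmost maximizer.

**Brownian Motion in Cones.** For standard Brownian motion $W$ in $\mathbb R^j$, let $q_j(u,s)$ be the probability that no $r\le s$ has $W(r)>u$. This is a survival probability in the complement of an orthant. From a fixed starting point, it is asymptotic to a positive constant times $s^{-\alpha_j/2}$ (DeBlassie, 1987; Bañuelos and Smits, 1997). By scaling,
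$$q_j(u,s)\asymp\min(1,u/\sqrt s)^{\alpha_j}.\tag{2}$$
Here $\alpha_1=1$. For $j\ge2$, $\alpha_j$ is the positive number such that $\alpha_j(\alpha_j+j-2)$ is the first Dirichlet eigenvalue of $S^{j-1}\setminus[0,\infty)^j$. In particular $\alpha_2=2/3$. The sequence $\alpha_j$ is nonincreasing, since $q_j$ increases with $j$.

## 3 Our Approach

This section explains the exponents informally. The proofs do not rely on it.

### 3.1 The Cost of a Corner

Divide $[0,1]$ into cells of length $\epsilon^2$. The objectives vary by about $\epsilon$ on a cell, and resolving this variation takes about $\epsilon^{-2}$ queries. A cell is nearly Pareto optimal for $j$ given objectives if the path avoids an orthant on both sides of it. By (2), there are about $\epsilon^{2\alpha_j-2}$ such cells.

A weight asks for such a cell when its $j$ weighted objectives agree to within $\epsilon$. This happens in about $T\epsilon^{j-1}$ rounds. The cell is barely worth resolving when $T\epsilon^{j-1}=\epsilon^{-2}$, and then it costs $1/\epsilon$ whether or not it is resolved. The total cost is $T^{(3-2\alpha_j)/(j+1)}$.

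| Objectives in balance, $j$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| $\alpha_j$ | $1$ | $2/3$ | $\ge2/5$ | $\ge1/5$ | $>0$ |
| Regret exponent | $1/2$ | $5/9$ | $\le11/20$ | $\le13/25$ | $<1/2$ |

Trade-offs between two objectives dominate, whatever the value of $K$. Trade-offs among more objectives are more numerous, but they are requested too rarely.

### 3.2 Interactive Users

A user who sees the data can keep requesting the least understood part of the front. To keep the regret per round below $\epsilon$, the algorithm must then resolve about $\epsilon^{2\alpha_K-2}$ cells. This suggests $T=\epsilon^{2\alpha_K-4}$ and total regret $T\epsilon$. The difficulty in proving it is that the user does not know $f$, and the algorithm decides what the user gets to see.

## 4 Regret Bounds

Call a prior, or a rule for choosing weights, *balanced* if $\lambda_{\min}\ge\eta$ always holds for some $\eta>0$. Call a prior *diffuse* if it has a bounded density on $\Lambda$ that is bounded away from zero on some open set. The flat Dirichlet prior is diffuse. The bounding-box priors of Paria et al., for boxes with $0<a_k<b_k$, are diffuse and balanced.

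**Theorem 1.** *Let $K\ge2$, and let the weights be drawn independently from a prior $p$.*

*(a) For every $p$, UCB has $\mathbb E\mathcal R_C(T)=\tilde O(T^{5/9})$. The same holds for TS if $p$ is balanced.*

*(b) If $p$ is diffuse, every algorithm has $\mathbb E\mathcal R_C(T)=\tilde\Omega(T^{5/9})$. If $p$ is also balanced, the lower bound is $\Omega(T^{5/9})$.*

An *interactive user* chooses $\lambda_t$ as a possibly randomized function of the past weights, queries and observations. Define
$$\zeta_K=1-\frac1{4-2\alpha_K}.$$

**Theorem 2.** *Let $K\ge2$.*

*(a) For every interactive user, UCB has $\mathbb E\mathcal R_C(T)=\tilde O(T^{\zeta_K})$. The same holds for TS if the user is balanced.*

*(b) There is a balanced interactive user, depending on neither $T$ nor the algorithm, against whom every algorithm has $\mathbb E\mathcal R_C(T)=\tilde\Omega(T^{\zeta_K})$.*

We have $\zeta_2=5/8$ and $\zeta_K<3/4$, and Lemma 7 gives $\zeta_K\to3/4$. The UCB bound in Theorem 2(a) uses only monotonicity and a uniform Lipschitz constant, so it also covers the general scalarizations of Paria et al.

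Their discretization step assumes differentiable sample paths and does not literally apply to our kernel. The bound $\tilde O(\sqrt{T\gamma_T})=\tilde O(T^{3/4})$ still holds in both settings. It follows from Lemma 1 by dropping the indicator and using $\sum_t\sigma_t^2(x_t)=O(\gamma_T)$ (Srinivas et al., 2010).

Both theorems are proved in the appendix.

## 5 Conclusion

For the exponential kernel on an interval, the regret exponent of MOBO-RS improves from $3/4$ to $5/9$, and no algorithm improves it further. With an interactive user, the available improvement vanishes as the number of objectives grows. We have not determined the logarithmic factors, the behavior of TS for unbalanced weights, or the exponents for rough kernels in higher input dimension. Our lower bounds concern cumulative regret, and do not bound the Bayes regret of the final set of queries.

# Appendix

## A Proofs

Throughout, $T$ is large. The positive constants $c,C$ may change between lines and do not depend on $T$. In the lower bounds they do not depend on the algorithm. Put $B=C_0\sqrt{\ln T}$, where $C_0$ is a sufficiently large constant.

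Let $\mathbb W$ be the law of $K$-dimensional Brownian motion on $[0,1]$ started from an independent $N(0,2I)$ point. By Lemma 4, the law $\mathbb P$ of $f$ satisfies $\mathbb P\le C\mathbb W$, and $\mathbb P\ge c\mathbb W$ on any fixed bounded set of paths. We use the events
$$G=\{\|f(x)-f(x')\|\le B\max(|x-x'|^{1/2},1/T)\ \ \forall x,x'\},$$
$$\mathcal C_t=\{\|f(x)-\mu_t(x)\|\le\sqrt{\beta_t}\sigma_t(x)\ \ \forall x\}.$$
By Lemmas 4 and 5, they fail with probabilities $O(T^{-4})$ and $O(t^{-4})$ respectively.

Say that $x$ is *$u$-optimal for $\lambda$* if $s_\lambda(f(x)+u)\ge V(\lambda)$. Say that $x$ is *$u$-Pareto* if no $x'$ has $f(x')>f(x)+u$. The first property implies the second. Let $x_t^\star$ be the leftmost maximizer of $s_{\lambda_t}(f(x))$.

We first show that only near-optimal queries need to be charged.

**Lemma 1.** *For UCB, and for TS with balanced weights, in either setting,*
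$$\mathbb E\mathcal R_C(T)\le C+CB\,\mathbb E\sum_{t=1}^T\sigma_t(x_t)\,\mathbb 1\{x_t\text{ is }B\sigma_t(x_t)\text{-optimal for }\lambda_t\}.$$

*Proof.* We have $r_t\le2\sup_x\|f(x)\|$, which is square integrable. By Cauchy–Schwarz, events of probability $O(t^{-4})$ contribute $O(1)$ in total.

For UCB, on $\mathcal C_t$,
$$s_{\lambda_t}\big(f(x_t)+2\sqrt{\beta_t}\sigma_t(x_t)\big)\ge\max_xs_{\lambda_t}\big(\mu_t(x)+\sqrt{\beta_t}\sigma_t(x)\big)\ge V(\lambda_t).$$
Thus $x_t$ is $B\sigma_t(x_t)$-optimal, and $r_t\le B\sigma_t(x_t)$ by (1).

For TS, suppose that both $f$ and $f'$ lie in the band defining $\mathcal C_t$. Comparing them at $x_t$ and at $x_t^\star$ gives
$$r_t\le2\sqrt{\beta_t}\big(\sigma_t(x_t)+\sigma_t(x_t^\star)\big).$$
Given $(\mathcal H_t,\lambda_t)$, the points $x_t$ and $x_t^\star$ are independent and identically distributed, as in Russo and Van Roy (2014). Hence
$$\mathbb E[\sigma_t(x_t)+\sigma_t(x_t^\star)]\le4\,\mathbb E\big[\sigma_t(x_t)\mathbb 1\{\sigma_t(x_t^\star)\le\sigma_t(x_t)\}\big].$$
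When the indicator is one and both functions lie in the band, $r_t\le4\sqrt{\beta_t}\sigma_t(x_t)$. By (1), $x_t$ is $(r_t/\eta)$-optimal, and so it is $B\sigma_t(x_t)$-optimal. ∎

### A.1 How Often a Point Is Requested

For $x\in(0,1)$, let $\delta_x=\min(x,1-x)^{1/2}$. For a set $S$ of objectives, let $A_x(S,u,\ell)$ be the event that no $x'$ with $|x'-x|\le\ell^2$ has $f_k(x')>f_k(x)+u$ for all $k\in S$. Applying (2) on both sides of $x$ gives
$$\mathbb P(A_x(S,u,1))\le C(u/\delta_x)^{2\alpha_{|S|}}.\tag{3}$$
We also need to let $S$ change with the scale.

**Lemma 2.** *If $1/T\le\ell_0\le\dots\le\ell_n\le\delta_x$, then*
$$\mathbb W\Big(G\cap\bigcap_{i=1}^nA_x(S_i,\ell_{i-1},\ell_i)\Big)\le\prod_{i=1}^nC(B\ell_{i-1}/\ell_i)^{2\alpha_{|S_i|}}.$$

*Proof.* Discard the indices with $\ell_i<2\ell_{i-1}$, whose factors are at least one. For each remaining index and each sign, consider
$$s\mapsto f(x\pm(\ell_{i-1}^2+s))-f(x\pm\ell_{i-1}^2),\qquad0\le s\le\ell_i^2-\ell_{i-1}^2.$$
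These are independent Brownian motions. On $G$ we have $f(x\pm\ell_{i-1}^2)\ge f(x)-B\ell_{i-1}$. So on the stated event, neither motion with index $i$ ever exceeds $(B+1)\ell_{i-1}$ in all coordinates of $S_i$ at once. Now apply (2). ∎

Let $m(x,u)=p\{\lambda:x\text{ is }u\text{-optimal for }\lambda\}$. This is a function of $f$.

**Lemma 3.** *Uniformly over all priors $p$, all $x\in(0,1)$ and all $u\ge\epsilon\ge1/T$,*
$$\mathbb E\big[\mathbb 1_G\,m(x,u)^{5/9}\big]=\tilde O\big((u/\delta_x)^{17/9}\big),\tag{4}$$
$$\mathbb E\big[\mathbb 1_{G\cap A_x(\{1,2\},\epsilon,1)}\,m(x,u)^{5/9}\big]=\tilde O\big((\epsilon/u)^{4/3}(u/\delta_x)^{17/9}\big).\tag{5}$$

*Proof.* Write $\delta=\delta_x$. If $u\ge\delta$, then (4) is trivial and (5) follows from (3). Assume $u<\delta$. It suffices to work under $\mathbb W$.

*Classifying the weights.* Put $y=f(x)+u$, and define the slacks
$$d_k=y_k-z_k-s_\lambda(y)/\lambda_k\ge0.$$
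At least one slack is zero. If $x$ is $u$-optimal for $\lambda$, then
$$\text{no }x'\text{ has }f_k(x')>y_k-d_k\text{ for all }k,\tag{6}$$
because such a point would have $s_\lambda(f(x'))>s_\lambda(y)$.

Let $\mathcal D$ consist of $\delta$ and those of $u,2u,4u,\dots$ that are below $\delta$. Let $\ell_k$ be the largest element of $\mathcal D$ with $d_k>2B\ell_k$, or $u$ if there is none. Order the objectives by a fixed rule so that the first has zero slack and
$$u=\ell_1\le\ell_2\le\dots\le\ell_K\le\ell_{K+1}:=\delta.$$
The ordering and the numbers $\ell_k$ form the *pattern* of $\lambda$. There are $O(\ln^KT)$ patterns. Fix a pattern $\pi$, and label the objectives in its order.

*What a pattern requires of the increments.* Suppose that $G$ holds and that $x$ is $u$-optimal for some weight with pattern $\pi$. Let $\ell_j<\ell_{j+1}$. Each $k>j$ has $d_k>2B\ell_{j+1}$, so for $|x'-x|\le\ell_{j+1}^2$,
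$$f_k(x')\ge y_k-u-B\ell_{j+1}>y_k-d_k.$$
By (6), no such $x'$ has $f_k(x')>y_k$ for all $k\le j$. Since $u\le\ell_j$, the event
$$A_\pi=\bigcap_{j:\,\ell_j<\ell_{j+1}}A_x(\{1,\dots,j\},\ell_j,\ell_{j+1})$$
holds. By Lemma 2, $\mathbb W(G\cap A_\pi)=\tilde O\big(\prod_{j=1}^K(\ell_j/\ell_{j+1})^{2\alpha_j}\big)$.

*The mass of a pattern.* Let $m_\pi$ be the $p$-mass of all weights with pattern $\pi$. Condition on the increments $f(\cdot)-f(0)$, which determine $G$ and $A_\pi$. The coordinates of $y$ are then independent Gaussians of variance 2.

Fix $\lambda$, and condition on $y_1$ as well. The pattern requires
$$0\le y_k-z_k-(\lambda_1/\lambda_k)(y_1-z_1)\le4B\ell_k$$
for each $k\ge2$ with $\ell_k<\delta$. Since $\delta\le1$, this has probability at most $\prod_{k\ge2}CB\ell_k/\delta$. Integrating over $y_1$ and $\lambda$, and writing $\ell_k/\delta=\prod_{j\ge k}\ell_j/\ell_{j+1}$, we get
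$$\mathbb E_{\mathbb W}[m_\pi\mid f(\cdot)-f(0)]=\tilde O\Big(\prod_{j=1}^K(\ell_j/\ell_{j+1})^{j-1}\Big).$$

*Combining the estimates.* By subadditivity, $\mathbb 1_Gm(x,u)^{5/9}\le\sum_\pi\mathbb 1_{G\cap A_\pi}m_\pi^{5/9}$. By the conditional Jensen inequality, each term has expectation
$$\tilde O\Big(\prod_{j=1}^K(\ell_j/\ell_{j+1})^{2\alpha_j+5(j-1)/9}\Big).$$
Every exponent is at least $17/9$ by Lemma 7. The product is therefore at most $(u/\delta)^{17/9}$, which proves (4).

For (5), add the event $A_x(\{1,2\},\epsilon,u)$ as the first stage in Lemma 2. It is determined by the increments and contributes the factor $\tilde O((\epsilon/u)^{4/3})$. ∎

### A.2 Upper Bounds

*Proof of Theorems 1(a) and 2(a).* We bound the sum in Lemma 1. Since $\sigma_t\le1$, the event $G^c$ contributes $O(1)$. So do the rounds with $\sigma_t(x_t)\le2/T$.

For each power of two $\epsilon\in[1/T,1/2]$, let $N_\epsilon$ count the rounds in which the indicator is one and $\epsilon<\sigma_t(x_t)\le2\epsilon$. There are $O(\ln T)$ such scales, so it suffices to bound $\epsilon\,\mathbb E[\mathbb 1_GN_\epsilon]$ uniformly.

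Partition $[0,1]$ into intervals $I$ of length $\epsilon^2/2$, with midpoints $x_I$. By Lemma 5(b), each interval receives at most $C\epsilon^{-2}$ of the counted queries. On $G$, whenever it receives one, $x_I$ is $3B\epsilon$-optimal for $\lambda_t$. We also have $\sum_I\delta_{x_I}^{-b}\le C\epsilon^{-2}$ for each fixed $0<b<2$.

Suppose that the prior is fixed. Given $f$, the expected number of rounds in which $x_I$ is $3B\epsilon$-optimal is $Tm(x_I,3B\epsilon)$. Using $\min(a,b)\le a^{4/9}b^{5/9}$ and (4),
$$\begin{aligned}\epsilon\,\mathbb E[\mathbb 1_GN_\epsilon]&\le\epsilon\sum_I\mathbb E\big[\mathbb 1_G\min\{C\epsilon^{-2},Tm(x_I,3B\epsilon)\}\big]\\&=\tilde O\big(\epsilon\cdot\epsilon^{-2}\cdot\epsilon^{-8/9}\,T^{5/9}\epsilon^{17/9}\big)=\tilde O(T^{5/9}).\end{aligned}$$

For an interactive user, we use only that $x_I$ is $3B\epsilon$-Pareto. By (3),
$$\epsilon\,\mathbb E[\mathbb 1_GN_\epsilon]=\tilde O\big(\min\{T\epsilon,\epsilon^{2\alpha_K-3}\}\big)=\tilde O(T^{\zeta_K}).\qquad∎$$

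### A.3 Lower Bound for a Fixed Prior

*Proof of Theorem 1(b).* Put $\epsilon=(T\Gamma)^{-1/3}$. If $p$ is balanced, take $\Gamma=1$. Otherwise $\Gamma$ is a power of $\ln T$, chosen in Step 3.

**Step 1: weights that balance two objectives.** Take a ball $U\subset\Lambda$, centered at $\lambda^0$, on which the density is bounded below. Choose $y^0$ so that $\lambda_k^0(y_k^0-z_k)$ equals 1 for $k=1,2$ and equals 2 for $k\ge3$. After shrinking $U$, there are a small cube $Q$ around $y^0$ and an $\eta>0$ with the following properties, for all $y\in Q$.

- Every $\lambda\in U$ has $\lambda_{\min}\ge\eta$ and $\lambda_k(y_k-z_k)\ge\lambda_1(y_1-z_1)$ for $k\ge3$.
- The hyperplane $\lambda_1(y_1-z_1)=\lambda_2(y_2-z_2)$ meets the concentric ball of half the radius.

If $p$ is balanced, we choose $\eta$ to be valid on its whole support. The slab
$$\Lambda_y=\{\lambda\in U:0\le\lambda_2(y_2-z_2)-\lambda_1(y_1-z_1)\le\epsilon\}$$
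has $p(\Lambda_y)\ge c\epsilon$. On this slab, $s_\lambda(y)=\lambda_1(y_1-z_1)$.

**Step 2: a pair of objectives for each cell.** Let $a$ range over the multiples of $\epsilon^2$ in $[1/4,1/2]$. The cells $J_a=(a,a+\epsilon^2)$ are disjoint. Write $y=f(a)$. For a large constant $M$, let $E_a$ be the event that

1. $y\in Q$ and $\sup_x\|f(x)\|\le M$;
2. $\|f(x)-y\|\le\epsilon$ on $J_a$;
3. $f(a+2\epsilon^2)\ge y+2\epsilon$;
4. $A_a(\{1,2\},5\epsilon,1)$ holds.

We claim that
$$\mathbb P(E_a)\ge c\epsilon^{4/3}.\tag{7}$$
Under $\mathbb W$, by scaling, there is a constant probability that conditions 2 and 3 hold and that $\|f-y\|\le4\epsilon$ on $[a,a+2\epsilon^2]$. Next consider the increments leftward from $a$ and rightward from $a+2\epsilon^2$. Require that each stays bounded and never exceeds $\epsilon$ in both of its first two coordinates. By Lemma 6, each requirement has probability at least $c\epsilon^{2/3}$.

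These three events are independent, and together they imply condition 4. Given such increments, $y\in Q$ with probability at least $c$. The path is then bounded, so Lemma 4 gives (7).

Let $g$ be the symmetric tent on $J_a$ of height $(1+7/\eta)\epsilon$. For $f\in E_a$, put $f^+=f+g$. The two functions call for opposite decisions.

- *Under $f$, a query in $J_a$ has regret at least $\lambda_{\min}\epsilon$, for every $\lambda$.* This follows from conditions 2 and 3.
- *Under $f^+$, if $\lambda\in\Lambda_y$, a query outside $J_a$ has regret at least $\epsilon$.* The midpoint of $J_a$ has scalarized value at least $s_\lambda(y)+7\epsilon$. By condition 4, any point outside $J_a$ has value at most $s_\lambda(y)+6\epsilon$. In particular, all maximizers lie in $J_a$.

**Step 3: exploring the cell is rarely cheap.** Call $\lambda$ *cheap* if some point of $J_a$ has regret below $\eta\epsilon$ under $f$. Let $w_a(f)$ be the mass of the cheap weights, and put $E_a'=E_a\cap\{w_a\le\Gamma\epsilon\}$. We show that
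$$\mathbb P(E_a')\ge c\epsilon^{4/3}.\tag{8}$$
If $p$ is balanced, then $w_a=0$ on $E_a$, and this is (7).

Otherwise, the bounded density gives $p\{\lambda_{\min}\le\theta\}\le C\theta$. For each power of two $\theta\in[\epsilon/2,1/2]$, let $m_\theta$ be the function $m$ for the prior conditioned on $\theta<\lambda_{\min}\le2\theta$. Classes of mass zero are omitted. On $E_a$, if a weight in this class is cheap, then (1) and condition 2 show that $a$ is $(\epsilon+\epsilon/\theta)$-optimal for it. Hence
$$w_a\le C\epsilon+C\sum_\theta\theta\,m_\theta(a,5\epsilon/\theta).$$
By condition 4, (3) and (5),
$$\mathbb E\big[\mathbb 1_{G\cap E_a}w_a^{5/9}\big]=\tilde O\Big(\epsilon^{17/9}+\sum_\theta\theta^{5/9}\theta^{4/3}(\epsilon/\theta)^{17/9}\Big)=\tilde O(\epsilon^{17/9}).$$
The hidden factor does not depend on $\Gamma$. Markov's inequality gives
$$\mathbb P(G\cap E_a\cap\{w_a>\Gamma\epsilon\})=\tilde O(\epsilon^{4/3}\Gamma^{-5/9}).$$
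Together with (7) and $\mathbb P(G^c)=O(T^{-4})$, this proves (8) when $\Gamma$ is a large enough power of $\ln T$.

**Step 4: testing.** For a fixed objective $\phi$, let $P_\phi$ be the law of the interaction. Let $R_a(\phi)$ be the expected regret from the rounds in which $x_t\in J_a$ or $x_t^\star\in J_a$. Each round counts for at most two cells, so
$$2\,\mathbb E\mathcal R_C(T)\ge\sum_a\mathbb ER_a(f).$$
We claim that every $f\in E_a'$ satisfies
$$R_a(f)+R_a(f^+)\ge cT\epsilon^2.\tag{9}$$

We may assume $R_a(f)\le T\epsilon^2$. The expected number of queries in $J_a$ under $P_f$ is then at most
$$Tw_a+R_a(f)/(\eta\epsilon)\le CT\Gamma\epsilon=C\epsilon^{-2}.$$
The two functions differ only on $J_a$, and there by at most $C\epsilon$. The chain rule gives $\mathrm{KL}(P_f,P_{f^+})\le C$.

The weight $\lambda_t$ is independent of the past. So the divergence between the two conditional laws of $x_t$ given $\lambda_t\in\Lambda_y$ is also at most $C$. The Bretagnolle–Huber inequality states that $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Lattimore and Szepesvári, 2020, Theorem 14.2). It yields
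$$P_f(x_t\in J_a\mid\lambda_t\in\Lambda_y)+P_{f^+}(x_t\notin J_a\mid\lambda_t\in\Lambda_y)\ge c.$$
By Step 2, either error costs at least $\eta\epsilon$ and is counted in $R_a$. Multiplying by $p(\Lambda_y)\ge c\epsilon$ and summing over $t$ proves (9).

**Step 5: averaging over the GP.** By the Cameron–Martin formula, for every nonnegative functional $F$,
$$\mathbb E_{\mathbb W}F(f)=\mathbb E_{\mathbb W}\Big[F(f+g)\exp\Big(-\sum_k\int g'\,df_k-\frac K2\int g'^2\Big)\Big].$$
On each half of $J_a$, the derivative $g'$ is a constant of size $O(1/\epsilon)$. By condition 2, the exponent is bounded on $E_a'$. The path $f^+$ is also bounded there, so Lemma 4 gives $\mathbb ER_a(f)\ge c\,\mathbb E[\mathbb 1_{E_a'}R_a(f^+)]$.

We also have $\mathbb ER_a(f)\ge\mathbb E[\mathbb 1_{E_a'}R_a(f)]$. Averaging these bounds and using (8) and (9), we get $\mathbb ER_a(f)\ge cT\epsilon^{10/3}$. There are at least $c\epsilon^{-2}$ cells, so
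$$\mathbb E\mathcal R_C(T)\ge cT\epsilon^{4/3}=c\,\Gamma^{-4/9}T^{5/9}.\qquad∎$$

### A.4 Lower Bound for an Interactive User

*Proof of Theorem 2(b).* Write $\alpha=\alpha_K\le2/3$. In this proof $Q=z+[1,2]^K$ and $\eta=1/(2K)$. For $y\in Q$, let $\lambda(y)\in\Lambda$ have coordinates proportional to $1/(y_k-z_k)$. Its coordinates are at least $\eta$, and all $K$ terms in the minimum $s_{\lambda(y)}(y)$ are equal. Call their common value $b(y)$. For $u\ge0$,
$$\text{no }x\text{ has }f(x)>y+u\ \Longrightarrow\ V(\lambda(y))\le b(y)+u,\tag{10}$$
$$V(\lambda(y))\le b(y)+\eta u\ \Longrightarrow\ \text{no }x\text{ has }f(x)>y+u.\tag{11}$$

The user requests a weight in the compact set $\Lambda_0=\lambda(Q)$ that attains
$$\rho_t=\max_{\lambda\in\Lambda_0}\min_x\mathbb E[V(\lambda)-s_\lambda(f(x))\mid\mathcal H_t].$$
Every algorithm then has $\mathbb Er_t\ge\mathbb E\rho_t$.

Let $\epsilon_1$ be a power of two within a factor 2 of $T^{-1/(4-2\alpha)}/\ln T$. Put $\epsilon=\epsilon_1/\ln^{K+2}T$, so that $\epsilon\ge T^{-1/2}$. It suffices to show, uniformly over $T/2\le t\le T$, that
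$$\mathbb P(\rho_t>\epsilon/\ln T)\ge c.\tag{12}$$

**Step 1: uncertain points are poor answers.** Let $h=\epsilon^2/\ln T$. For a grid point $x\in T^{-2}\mathbb Z\cap[0,1]$, let $x'=x+h$ if $x\le1/2$, and $x'=x-h$ otherwise. Let $M_t$ and $v_t$ be the posterior mean and variance of $f_k(x')-f_k(x)$. Then $M_1=0$ and $v_1\le h$.

Suppose that $\sigma_t(x)\ge\epsilon$. By Lemma 5(b), at most $2\sigma^2/\epsilon^2$ queries lie within $\epsilon^2/2$ of $x$. Let $g$ be the tent that is 0 at $x$, equals $h$ at $x'$, and returns to 0 at distance $\epsilon^2/2$ from $x$. In the norm of Lemma 5(a),
$$\|g\|_t^2\le h+Ch^2/\epsilon^2,\qquad\text{so}\qquad v_t\ge h^2/\|g\|_t^2\ge h(1-C/\ln T).$$

Given the past and $x_i$, the increment $M_{i+1}-M_i$ is $N(0,v_i-v_{i+1})$. So $\exp(\xi M_t-\xi^2(v_1-v_t)/2)$ has mean one for every real $\xi$. For a large constant $C_1$, Markov's inequality gives
$$\mathbb P\big(M_t\le-C_1\sqrt h,\ v_1-v_t\le Ch/\ln T\big)\le T^{-3}.$$

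Take a union bound over objectives and grid points. With probability $1-O(1/T)$, every grid point with $\sigma_t(x)\ge\epsilon$ has $M_t\ge-C_1\sqrt h$ and $v_t\ge h/2$ for all $k$. The objectives are independent under the posterior, so such a point has $\mathbb P(f(x')\ge f(x)+\sqrt h\mid\mathcal H_t)\ge c$. Its posterior expected regret is therefore at least $c\epsilon/\sqrt{\ln T}$, for every $\lambda\in\Lambda_0$.

**Step 2: small regret determines the front.** Let $\omega=\sup_{|x-x'|\le T^{-2}}\|f(x)-f(x')\|$. We have $\mathbb E\omega=\tilde O(1/T)$, so $\mathbb E[\omega\mid\mathcal H_t]\le\epsilon/\ln T$ with probability $1-o(1)$. Let $\mathcal A$ be the $\mathcal H_t$-measurable event that this bound holds, the conclusion of Step 1 holds, and $\rho_t\le\epsilon/\ln T$.

On $\mathcal A$, each $\lambda\in\Lambda_0$ has a grid point $\hat x$ with posterior expected regret at most $2\epsilon/\ln T$. Step 1 forces $\sigma_t(\hat x)<\epsilon$. Put $\hat V(\lambda)=s_\lambda(\mu_t(\hat x))$. Then for all $\lambda\in\Lambda_0$,
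$$\mathbb E\big[|V(\lambda)-\hat V(\lambda)|\mid\mathcal H_t\big]\le C\epsilon,\qquad\text{and on }\mathcal C_t,\quad\hat V(\lambda)\le V(\lambda)+B\epsilon.\tag{13}$$

**Step 3: the Pareto set has no small cover.** Let $Z$ be the set of $\epsilon$-Pareto points $x\in[1/4,3/4]$ with $f(x)\in Q$. Let $\nu$ be $\epsilon^{-2\alpha}$ times Lebesgue measure on $Z$. Applying Lemma 6 on both sides of $x$, as in the proof of (7), gives $\mathbb E\nu(Z)\ge c$.

For $x<x'$, cut $[0,1]$ at $x$, $(x+x')/2$ and $x'$. Applying (2) on the four pieces gives
$$\mathbb P(x,x'\in Z)\le C\epsilon^{4\alpha}|x-x'|^{-\alpha}.$$
Hence $\mathbb E\nu(I)^2\le C|I|^{2-\alpha}$ for every interval $I$.

For a power of two $r\le1$, partition $[1/4,3/4]$ into *$r$-cells* of length $r^2/4$. By Cauchy–Schwarz, any random family $\mathcal I$ of $r$-cells satisfies
$$\mathbb E\sum_{I\in\mathcal I}\nu(I)\le C\big(r^{2-2\alpha}\,\mathbb E|\mathcal I|\big)^{1/2}.\tag{14}$$

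**Step 4: few cells are well explored.** Suppose that $x\in[1/4,3/4]$ has $\sigma_t(x)<\epsilon_1$, and that $n$ queries lie within $8\epsilon_1^2$ of $x$. Apply Lemma 5(a) to the tent at $x$ of height 1 and half-width $8\epsilon_1^2$. This gives $\epsilon_1^{-2}\le\epsilon_1^{-2}/4+1+n/\sigma^2$, so $n\ge c\epsilon_1^{-2}$.

At most $CT\epsilon_1^2$ of the $\epsilon_1$-cells can therefore contain such a point. By (14), their expected $\nu$-mass is at most $C(T\epsilon_1^{4-2\alpha})^{1/2}=o(1)$.

**Step 5: the other cells rarely meet $Z$.** Fix a history in $\mathcal A$ and a power of two $r\in[\epsilon_1,1]$. Let $I$ be an $r$-cell, with midpoint $x_I$, that contains a point $x_0$ with $r\le\sigma_t(x_0)<2r$. We claim that
$$\mathbb P(G\cap\mathcal C_t\cap\{Z\cap I\ne\emptyset\}\mid\mathcal H_t)\le C(B^K\epsilon/r)^{1/2}\;\mathbb P(x_I\text{ is }8Br\text{-Pareto}\mid\mathcal H_t).\tag{15}$$

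By Lemma 5(b), $\sigma_t(x_I)\le3r$. Let $\mathcal N$ be an $(\eta r/16)$-net of $\{y\in Q:\|y-\mu_t(x_I)\|\le4Br\}$, of size $O(B^K)$. Call $y\in\mathcal N$ *exposed* if $\hat V(\lambda(y))\le b(y)+\eta r/8$. This property depends only on the history.

Suppose that $G\cap\mathcal C_t$ holds and $x\in Z\cap I$. Then some $y\in\mathcal N$ is within $\eta r/16$ of $f(x)$. By (10) and (13),
$$\hat V(\lambda(y))\le b(y)+\eta r/16+(B+1)\epsilon,$$
so $y$ is exposed. If no net point is exposed, the left side of (15) is therefore zero. Assume from now on that one is.

To bound the left side, let $g=\kappa_t(x_0,\cdot)/\sigma_t(x_0)$. Then $\|g\|_t=1$ and $g(x_0)\ge r$. Since $\int g'^2\le1$, we have $g\ge r/2$ on $I$. For $x$ and $y$ as above, (1) gives
$$s_{\lambda(y)}(f(x)+g(x))\ge b(y)+7\eta r/16\ge\hat V(\lambda(y))+\eta r/4.$$
Thus $f+g$ belongs to the set of paths
$$\mathcal F=\{\phi:\max_xs_{\lambda(y)}(\phi(x))\ge\hat V(\lambda(y))+\eta r/4\text{ for some }y\in\mathcal N\}.$$
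By (13) and Markov's inequality, $\mathbb P(f\in\mathcal F\mid\mathcal H_t)\le CB^K\epsilon/r$. The Cameron–Martin density of $f+g$ with respect to the posterior has second moment $e^K$. By Cauchy–Schwarz, the left side of (15) is at most $C(B^K\epsilon/r)^{1/2}$.

To bound the right side, fix an exposed $y$. By (13), $V(\lambda(y))\le b(y)+\eta r$ with posterior probability at least $3/4$. In that case, (11) shows that no value of $f$ exceeds $y+r$. Also, $f(x_I)\ge\mu_t(x_I)-3Br\ge y-7Br$ with posterior probability at least $3/4$. So the probability on the right of (15) is at least $1/2$, which proves the claim.

**Step 6: summing over scales.** On $\mathcal E=\mathcal A\cap G\cap\mathcal C_t$, let $\mathcal I_r$ be the family of cells from Step 5 that meet $Z$. Let it be empty off $\mathcal E$. By (15) and (3),
$$\mathbb E|\mathcal I_r|\le CB^{K/2+2}(\epsilon/r)^{1/2}r^{2\alpha-2}.$$
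On $\mathcal E$, these families and the cells of Step 4 cover $Z$. By (14),
$$\mathbb E[\mathbb 1_{\mathcal E}\nu(Z)]\le o(1)+CB^{K/4+1}\sum_{r\ge\epsilon_1}(\epsilon/r)^{1/4}=o(1).$$
Since $\mathbb E\nu(Z)\ge c$ and $\mathbb E\nu(Z)^2\le C$, Cauchy–Schwarz gives $\mathbb P(\mathcal E^c)\ge c$. Every condition defining $\mathcal E$, other than $\rho_t\le\epsilon/\ln T$, holds with probability $1-o(1)$. This proves (12). ∎

### A.5 Auxiliary Results

**Lemma 4.** *We have $c\exp(-C\sup_x\|f(x)\|^2)\le d\mathbb P/d\mathbb W\le C$, and $\mathbb P(G^c)=O(T^{-4})$.*

*Proof.* Each objective solves $df_k=-\frac12f_k\,dx+dW_k$ with $f_k(0)\sim N(0,1)$. Girsanov's theorem and Itô's formula give
$$\frac{d\mathbb P}{d\mathbb W}=\prod_k\sqrt2\,\exp\Big(\frac14-\frac{f_k(1)^2}4-\frac18\int_0^1f_k^2\Big).$$
Under $\mathbb W$, the bound for $G$ follows from a union bound over pairs of points of $T^{-2}\mathbb Z\cap[0,1]$, with the reflection principle between adjacent points. ∎

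**Lemma 5.** *(a) For absolutely continuous $g$ with $g'\in L^2$, define*
$$\|g\|_t^2=\frac{g(0)^2+g(1)^2}2+\int_0^1\Big(g'^2+\frac{g^2}4\Big)+\sigma^{-2}\sum_{i<t}g(x_i)^2.$$
*This norm has reproducing kernel $\kappa_t$. In particular, $\operatorname{Var}(Lf_k\mid\mathcal H_t)\ge(Lg)^2/\|g\|_t^2$ for any linear combination $L$ of point evaluations.*

*(b) We have $|\sigma_t(x)-\sigma_t(x')|\le|x-x'|^{1/2}$. If $n\ge1$ past queries lie within distance $w$ of $x$, then $\sigma_t^2(x)\le w+\sigma^2/n$.*

*(c) If $c_0$ is large enough, $\mathbb P(\mathcal C_t^c)=O(t^{-4})$.*

*Proof.* (a) Integration by parts shows that $\kappa$ reproduces the norm without the last sum. Conditioning on the observations adds that sum. The variance bound is Cauchy–Schwarz.

(b) The posterior variance of $f_k(x)-f_k(x')$ is at most its prior variance, which is at most $|x-x'|$. This gives the first claim. The posterior variance depends only on the query locations, so we may treat them as fixed. The average of the $n$ nearby observations then predicts $f_k(x)$ with mean squared error at most $w+\sigma^2/n$.

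(c) Taking $g=1$ in (a) gives $\sigma_t^2(x)\ge c/t$. Given $\mathcal H_t$, the process $(f_k-\mu_{t,k})/\sigma_t$ is centered Gaussian with unit variance, and its increments have variance at most $Ct|x-x'|$. By Dudley's bound, its expected supremum is $O(\sqrt{\ln(t+1)})$. The Borell–TIS inequality completes the proof. ∎

**Lemma 6.** *For each $j$ there are $M,c>0$ with the following property for all $0<u\le1$. With probability at least $cu^{\alpha_j}$, Brownian motion in $\mathbb R^j$ has $\sup_{r\le1}\|W(r)\|\le M$, and no $r\le1$ has $W(r)>u$.*

*Proof.* If the supremum exceeds $M$, then for some $i\ge0$ the oscillation on $[2^{-i-1},2^{-i}]$ exceeds $cM2^{-i/4}$. This has probability at most $C\exp(-cM^22^{i/2})$, and it is independent of the path up to time $2^{-i-1}$. By (2), the probability of avoiding the orthant while the supremum exceeds $M$ is at most
$$Cu^{\alpha_j}\sum_{i\ge0}2^{i\alpha_j/2}\exp(-cM^22^{i/2}).$$
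For large $M$, this is less than half of $q_j(u,1)$. ∎

**Lemma 7.** *For all $j\ge1$, we have $2\alpha_j+5(j-1)/9\ge17/9$. For $j\ge3$, we have $\alpha_j\le2/(j-2)$.*

*Proof.* The first claim is immediate for $j=1,2$ and for $j\ge5$. It remains to show that $\alpha_3\ge7/18$ and $\alpha_4\ge1/9$.

In $\mathbb R^4$, the orthant contains a circular cone of half-angle $\pi/6$. Its complement in $S^3$ therefore lies in a cap of angular radius $5\pi/6$. In terms of the polar angle $\vartheta$, the first eigenfunction of this cap is $\sin(6\vartheta/5)/\sin\vartheta$, with eigenvalue $\frac15(\frac15+2)$. Domain monotonicity gives $\alpha_4\ge1/5$.

On $S^2$, caps minimize the first Dirichlet eigenvalue among domains of given area (see Friedland and Hayman, 1976). Our domain covers $7/8$ of the sphere. The cap of equal area is $\{w<7/8\}$, where $w=\sin^2(\vartheta/2)$. Consider the Legendre function
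$$\psi={}_2F_1\big(-\tfrac25,\tfrac75;1;w\big)=1-\sum_{n\ge1}a_nw^n,$$
which satisfies $-\Delta\psi=\frac25\cdot\frac75\,\psi$. Its coefficients obey
$$a_1=0.56,\qquad(n+1)a_{n+1}=na_n\Big(1-\frac{0.56}{n(n+1)}\Big).$$
Thus $0<a_n\le0.4032/n$ for $n\ge2$. On the closed cap,
$$\psi\ge1-0.56\cdot\tfrac78-0.4032\big(\ln8-\tfrac78\big)>0.02.$$
Since $\psi$ is a positive solution, the first eigenvalue of the cap is at least $\frac25\cdot\frac75$. Hence $\alpha_3\ge2/5>7/18$.

For the second claim, use the Euclidean distance to the orthant as a test function on $S^{j-1}$. It is 1-Lipschitz, vanishes on the orthant and has mean square $1/2$. Its Rayleigh quotient gives $\alpha_j(\alpha_j+j-2)\le2$. ∎
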